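# A SHORT PROOF THAT THE GREEDY HEURISTIC FOR THE ℓ₀-CONSTRAINED FEATURE-BASED NEWSVENDOR HAS NO APPROXIMATION GUARANTEE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Yuan and Wang (arXiv:2609.01544) asked whether their greedy heuristic for the sparse feature-based newsvendor has an approximation guarantee. Korea Superintelligence Labs showed that it does not: on one instance with three features and four samples, every greedy run has loss ratio at least $\gamma/2$ for every ridge parameter $\gamma\ge 8$. Their proof develops weak duality and checks four dual certificates. We prove the same theorem, on the same instance and for every $\gamma>0$, from the triangle inequality. A policy that uses only one of the two good features can delete it, together with the intercept, at no cost, so the whole greedy run is read off a function of one variable. The same argument gives the exact ratios. On a second instance it shows that the infimum of the gain ratio is $0$, which the earlier paper left open.

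## 1. INTRODUCTION

1.1. **The problem and the greedy heuristic.** An instance consists of samples $(x_i,y_i)\in\mathbb R^D\times\mathbb R$ for $i=1,\dots,n$, costs $b,h>0$, a ridge parameter $\gamma>0$ and a budget $1\le d\le D$. A policy $(\omega,c)$ orders $\omega^\top x_i+c$ on sample $i$ and leaves the residual $r_i=y_i-\omega^\top x_i-c$. Its cost is

$$F(\omega,c)=\frac1n\sum_{i=1}^n\rho(r_i)+\frac{\|\omega\|_2^2}{2\gamma},\qquad \rho(r)=b\max\{0,r\}+h\max\{0,-r\}. \tag{1}$$

For a set of features $S\subseteq\{0,\dots,D-1\}$ put

$$G(S)=\inf\{F(\omega,c):\ \operatorname{supp}\omega\subseteq S,\ c\in\mathbb R\}. \tag{2}$$

To minimise $G(S)$ subject to $|S|\le d$, Yuan and Wang [1] propose starting at $S_0=\emptyset$ and taking $d$ steps of the rule

$$S_{k+1}=S_k\cup\{j_k\},\qquad j_k\in\arg\min_{j\notin S_k}G(S_k\cup\{j\}). \tag{3}$$

They ask what can be guaranteed about the final support.

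1.2. **What was available in print.** Greedy selection attains a fraction $1-1/e$ of the optimal gain when the gain is monotone and submodular [3]. Weaker fractions are known for well-conditioned smooth losses [4, 5]. For least squares it is classical that a misleading first feature can hide two others that fit the response exactly: Miller [6] has an example with three features and four samples, reproduced in [7, Table 1].

The question of [1] was answered by Korea Superintelligence Labs [2, Theorem 4.2], and theirs is the only proof we know. It passes through a Fenchel inequality, weak duality for (1) and a certificate principle. It then uses four dual vectors in three lemmas on the values of $G$, and determines the first greedy step under the hypothesis $\gamma\ge8$.

We take from [2] the instance of Section 3, its exactly fitting policy and the word "decoy". Our only tool is the folklore inequality $|u-c|+|v-c|\ge|u-v|$, familiar from the proof that a median minimises absolute loss. The pairs of samples to which we apply it can be recognised in the signs of the four dual vectors of [2]. The simplification comes from comparing each policy with another feasible policy, where [2] bounds each support by a number. This one comparison is exact on six supports at once, so it needs no dual problem, no matching of upper and lower bounds and no threshold on $\gamma$.

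1.3. **Results.** Part (A) is the main theorem of [2] with the hypothesis $\gamma\ge 8$ removed. Its complete proof is Lemma 3.1 followed by the proof of Theorem 4.1. Parts (B) and (C) are supplements.

(A) On the instance of [2], for every $\gamma>0$ and every tie-breaking rule, the greedy support has value at least $\frac12$, while a feasible support has value at most $1/\gamma$ (Theorem 4.1).

(B) On that instance, for every $\gamma\ge8$, the loss ratio is exactly $\frac\gamma2+2$ and the gain ratio is exactly $\frac{\gamma-4}{2(\gamma-1)}<1-1/e$ (Proposition 4.2 and Corollary 4.3). This recovers the other two theorems of [2].

(C) For any prescribed $n\ge3$, $2\le d<D$ and $b,h,\gamma>0$, the loss ratio can be arbitrarily large while the gain ratio is arbitrarily small (Theorem 4.4). This answers question (2) of [2, Section 6].

1.4. **What remains open.** By (C), a multiplicative guarantee at these sizes must depend on the data, and not only on $n,D,d,b,h,\gamma$. The instances in (C) have columns of very different lengths, and we do not study guarantees for normalised, well-conditioned data. We also leave aside the finite-grid maximum asked for in [2].

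## 2. PRELIMINARIES

2.1. **Notation.** The matrix $X$ has rows $x_1,\dots,x_n$ and columns $x^{(0)},\dots,x^{(D-1)}$. The unit vectors of $\mathbb R^n$ are $e_1,\dots,e_n$.

2.2. **Greedy runs.** A greedy run is any sequence of $d$ choices allowed by (3). We write $S_{\rm gr}$ for its final support and $S_{\rm opt}$ for a minimiser of $G$ over $|S|\le d$. The *loss ratio* and the *gain ratio* of the run are

$$\frac{G(S_{\rm gr})}{G(S_{\rm opt})}\qquad\text{and}\qquad\frac{G(\emptyset)-G(S_{\rm gr})}{G(\emptyset)-G(S_{\rm opt})}.$$

## 3. THE INSTANCE

As in [2], let $n=4$, $D=3$, $d=2$, $b=h=1$ and

$$X=\begin{pmatrix}1&1&1\\0&1&-1\\0&-1&1\\0&-1&-1\end{pmatrix},\qquad y=\begin{pmatrix}2\\0\\0\\-2\end{pmatrix}. \tag{4}$$

Then $\rho(r)=|r|$, and the residuals are

$$\begin{aligned}r_1&=2-\omega_0-\omega_1-\omega_2-c,&\qquad r_2&=-\omega_1+\omega_2-c,\\ r_3&=\omega_1-\omega_2-c,& r_4&=-2+\omega_1+\omega_2-c.\end{aligned}$$

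The policy with weight $t$ on the decoy, column $0$, and nothing else costs

$$\varphi(t)=F\big((t,0,0),0\big)=\frac{|2-t|+2}{4}+\frac{t^2}{2\gamma}.$$

**Lemma 3.1** (deletion)**.** *If $\omega_1=0$ or $\omega_2=0$, then $F(\omega,c)\ge\varphi(\omega_0)$.*

*Proof.* If $\omega_2=0$, then $r_1-r_2=2-\omega_0$ and $r_3-r_4=2$. If $\omega_1=0$, the same holds with $r_2$ and $r_3$ exchanged. In both cases the triangle inequality gives $\sum_i|r_i|\ge|2-\omega_0|+2$. Also $\|\omega\|_2^2\ge\omega_0^2$. □

## 4. RESULTS

**Theorem 4.1** (no constant-factor guarantee)**.** *On the instance* (4)*, for every $\gamma>0$ and every greedy run,*

$$G(S_{\rm gr})\ge\tfrac12,\qquad G(\{1,2\})\le\tfrac1\gamma,\qquad\text{and hence}\qquad G(S_{\rm gr})\ge\tfrac\gamma2\,G(\{1,2\})\ge\tfrac\gamma2\,G(S_{\rm opt}).$$

*Proof.* By Lemma 3.1, on a support that omits $1$ or $2$ every policy may be replaced by $((\omega_0,0,0),0)$. Therefore

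$$G(\emptyset)=G(\{1\})=G(\{2\})=\varphi(0),\qquad G(\{0\})=G(\{0,1\})=G(\{0,2\})=\inf\varphi. \tag{5}$$

Since $\varphi'(0)=-\frac14$, we have $\inf\varphi<\varphi(0)$. So every run takes column $0$ first, and ends with the value $\inf\varphi\ge\frac12$. The policy $((0,1,1),0)$ has zero residuals and costs $1/\gamma$. □

This completes the proof of the main theorem. To state the exact values, define for $\lambda>0$

$$H(\lambda)=\min_{s\in\mathbb R}\Big(|1-s|+\frac{s^2}{\lambda}\Big)=\begin{cases}1-\lambda/4,&\lambda\le2,\\ 1/\lambda,&\lambda\ge2.\end{cases}$$

The minimum is at $s=\min\{1,\lambda/2\}$, because the function increases for $s\ge1$ and is a parabola with vertex $\lambda/2$ for $s\le1$.

**Proposition 4.2** (the seven values for every $\gamma$)**.** *On the instance* (4)*, for every $\gamma>0$, the two values in* (5) *are $\varphi(0)=1$ and $\inf\varphi=\frac12+\frac12H(\gamma/4)$, and $G(\{1,2\})=H(\gamma)$. In particular all seven values are positive.*

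*Proof.* The first two values follow from $\varphi(2s)=\frac12+\frac12\big(|1-s|+4s^2/\gamma\big)$. For the third, let $\omega_0=0$ and put $s=(\omega_1+\omega_2)/2$. Then $r_1-r_4=4(1-s)$ and $\|\omega\|_2^2\ge2s^2$. Hence $F(\omega,c)\ge|1-s|+s^2/\gamma$, with equality at the policy $((0,s,s),0)$. □

**Corollary 4.3** (the exact ratios)**.** *On the instance* (4) *with $\gamma\ge8$, every greedy run has loss ratio $\frac\gamma2+2$ and gain ratio*

$$\frac{\gamma-4}{2(\gamma-1)}<\frac12<1-\frac1e.$$

*Proof.* By Proposition 4.2, $G(\emptyset)=1$, $G(S_{\rm gr})=\frac12+\frac2\gamma$ and $G(S_{\rm opt})=G(\{1,2\})=\frac1\gamma$. □

At $\gamma=8$ these values are $1,\frac34,\frac18$ and the loss ratio is $6$. Thus Theorems 4.6 and 4.7 of [2] follow as well.

On the instance (4) the gain ratio tends to $\frac12$ as $\gamma\to\infty$. The next construction drives it to $0$, and uses only one pair of samples at a time. For $n=D=3$ and $b\le h$ it is simply $X=\operatorname{diag}(\varepsilon,M,M)$ and $y=(1,0,0)$, with $\varepsilon$ small and $M$ large.

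**Theorem 4.4** (both ratios fail at fixed parameters)**.** *Fix $n\ge3$, $2\le d<D$, $b,h,\gamma>0$ and $0<\delta<1$. There are $X\in\mathbb R^{n\times D}$ and $y\in\{0,1\}^n$ such that $G(\emptyset)>0$ and every greedy run satisfies*

$$G(S_{\rm gr})\ge(1-\delta)\,G(\emptyset),\qquad G(\{1,2\})\le\delta\,G(\emptyset).$$

*Hence $G(S_{\rm gr})\ge\frac{1-\delta}{\delta}\,G(S_{\rm opt})$, and the gain ratio is at most $\frac{\delta}{1-\delta}$.*

*Proof.* Replacing each $y_i$ by $1-y_i$ and $(\omega,c)$ by $(-\omega,1-c)$ negates all residuals, which exchanges the roles of $b$ and $h$. So we may assume $b\le h$, and then $\rho(r)\ge b|r|$.

Put $\beta=b/n$, and define $\varepsilon,M>0$ by $D\gamma\beta\varepsilon^2=\delta$ and $1/(\gamma M^2)=\delta\beta$. Let $J=\{0,\dots,D-1\}\setminus\{1,2\}$ be the set of decoys, and take

$$y=e_1,\qquad x^{(1)}=Me_2,\qquad x^{(2)}=M(e_3+\dots+e_n),\qquad x^{(j)}=\varepsilon e_1\quad(j\in J).$$

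The policy with $c=1$, $\omega_1=\omega_2=-1/M$ and all other weights zero has zero residuals. So $G(\{1,2\})\le\delta\beta$.

Now let $S$ omit $1$ or $2$. We claim that

$$G(S)=\beta-\tfrac12\gamma\beta^2\varepsilon^2\,|S\cap J|. \tag{6}$$

If $\omega$ is supported on $S$, then one of $r_2,r_3$ equals $-c$, while $r_1=1-\varepsilon\sum_{j\in S\cap J}\omega_j-c$. The triangle inequality for these two residuals gives

$$F(\omega,c)\ge\beta+\sum_{j\in S\cap J}\Big(\frac{\omega_j^2}{2\gamma}-\beta\varepsilon\,\omega_j\Big).$$

Each summand has minimum $-\frac12\gamma\beta^2\varepsilon^2$, attained at $\omega_j=\gamma\beta\varepsilon$. With these weights on $S\cap J$, all other weights zero and $c=0$, the only nonzero residual is $r_1\ge1-\delta>0$. So the displayed inequality is an equality at this policy, which proves (6). In particular $G(\emptyset)=\beta$.

By (6), adding a decoy to a set of decoys strictly lowers $G$, whereas adding column $1$ or $2$ leaves $G$ unchanged. Since $|J|\ge d-1$, the first $d-1$ greedy choices are decoys. Thus $S_{\rm gr}$ omits $1$ or $2$, and (6) gives $G(S_{\rm gr})\ge\beta-\frac12D\gamma\beta^2\varepsilon^2\ge(1-\delta)\beta$. □

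## 5. VERIFICATION

The proofs above use no result from the references and no computer calculation. Unlike those of [2], they have not been machine-checked. As a cross-check, at $\gamma=4,8,16,32,64$ Proposition 4.2 gives the greedy values $\frac78,\frac34,\frac58,\frac9{16},\frac{17}{32}$ and $G(\{1,2\})=1/\gamma$, in agreement with the solver output in [2, Table 1].
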